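# Universality of Deep Distributed Convolutional Neural Networks: A Proof by Shears

Claude

*Autonomous unpublished manuscript*

**Abstract**

Deep distributed convolutional neural networks attach a separate bias to each connection of a convolutional network. D.-X. Zhou introduced them and proved their universality by ridge approximation and a factorization of filter masks. We give a short proof that uses neither tool and quotes no approximation theorem. One layer can add a multiple of a component to its neighbour, and two sweeps of such layers produce any linear combination of the components. The only analysis needed is uniform continuity and compactness. The proof covers every filter length, and it yields a single network whose hypothesis spaces increase with the depth and approximate all continuous functions.

**Keywords:** deep learning, deep distributed convolutional neural networks, universality, filter mask, shear

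**Mathematics Subject Classification:** 68T07, 41A30

## 1 Introduction and Main Result

Let $\sigma(u)=\max\{u,0\}$ be the rectified linear unit (ReLU). A shallow neural network on $\mathbb R^d$ computes a sum of ridge functions

$$\sum_{k=1}^N c_k\,\sigma(\xi_k\cdot x-t_k). \tag{1.1}$$

For every compact $\Omega\subset\mathbb R^d$, these sums are dense in the space $C(\Omega)$ of continuous functions with the maximum norm. This property is called **universality of approximation**; see [2, 5, 9] for the classical theory. In a deep convolutional neural network (DCNN), the weights of a layer are shifts of one short filter, so the vectors $\xi_k$ cannot be prescribed directly.

Zhou [11] introduced **deep distributed convolutional neural networks** (DDCNNs), which have convolutional weights and one bias for each connection. Fix a filter length $s\ge 1$ and put $d_j=d+js$. A **filter mask** is a real sequence $(w_i)_{i\in\mathbb Z}$ that vanishes outside $\{0,\dots,s\}$.

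**Definition 1.** *Let $\mathbf w=(w^{(j)})_{j\ge1}$ be filter masks and let $\mathbf b=(b^{(j)})_{j\ge1}$ be bias matrices $b^{(j)}\in\mathbb R^{d_j\times d_{j+1}}$. The layers $\Phi^{(j)}=(\phi_i^{(j)})_{i=1}^{d_j}$ of the DDCNN are*

$$\phi_i^{(1)}(x)=\sum_{k=1}^{d}w^{(1)}_{i-k}x_k,\qquad \phi_i^{(j+1)}(x)=\sum_{k=1}^{d_j}w^{(j+1)}_{i-k}\,\sigma\big(\phi_k^{(j)}(x)-b^{(j)}_{k,i}\big). \tag{1.2}$$

*With output biases $b_k^{(J)}\in\mathbb R$, its **hypothesis space** at depth $J$ is*

$$\mathcal H_J=\mathcal H_J^{\mathbf w,\mathbf b}=\operatorname{span}\Big\{\sigma\big(\phi_k^{(J)}-b_k^{(J)}\big):1\le k\le d_J\Big\}\subseteq C(\Omega). \tag{1.3}$$

The output biases are free parameters in [11]. We shall always take $b_k^{(J)}=b_{k,k}^{(J)}$, so that $\mathbf w$ and $\mathbf b$ determine all the spaces $\mathcal H_J$.

The aim of this paper is a simple proof of the following result.

**Theorem 1.** *Let $d,s\ge1$ and let $\Omega\subset\mathbb R^d$ be nonempty and compact. There are sequences $\mathbf w$ of filter masks and $\mathbf b$ of bias matrices such that $\mathcal H_1\subseteq\mathcal H_2\subseteq\cdots$ and*

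$$\lim_{J\to\infty}\ \inf_{f^*\in\mathcal H_J^{\mathbf w,\mathbf b}}\|f-f^*\|_{C(\Omega)}=0\qquad\text{for every } f\in C(\Omega). \tag{1.4}$$

This contains the main theorem of [11], which assumes $2\le s\le d$ and lets $\mathbf w$ and $\mathbf b$ depend on $f$.

## 2 Novelty of Analysis

The proof in [11] approximates $f$ by a polynomial, splits the polynomial into ridge polynomials, and replaces these by splines. It obtains the ridge directions by factorizing a long mask, and the knots by a double induction on block matrices.

The shortest earlier proof known to us is Zhou's later one for DCNNs [12], which are special DDCNNs. It has four ingredients:

1. a theorem on approximation by the sums (1.1), quoted there from [4] (for universality alone, [5] would suffice);
2. the stacking of the vectors $\xi_k$ into one long mask;
3. the factorization of that mask by the fundamental theorem of algebra, with the matching product formula for Toeplitz matrices;
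4. biases that keep the ReLU in its linear range.

We keep only the fourth ingredient. The new point is that we do not build the network around a given ridge expansion. Instead we prove a closure property: *if $g$ lies in the hypothesis space, then further layers adjoin $\sigma(g)$ and lose nothing.* One type of layer, with mask $(1,a,0,\dots,0)$, suffices for this (Sections 3 and 4). The closure property gives absolute values and minima, and density follows in a few lines (Section 5). So the universality of shallow networks is not needed, and neither is the Weierstrass theorem.

The extra conclusions of Theorem 1 come from the same argument. The constructions in [11, 12] choose new masks for each accuracy, whereas ours only appends layers. Their factorization requires $s\ge2$, since a real polynomial can have irreducible quadratic factors, whereas our masks have two entries. On the other hand, our proof relies on the separate biases of a DDCNN, and it does not recover the DCNN theorem or the rates of [12].

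Several of the tools are borrowed. Making a connection affine by a very negative bias, and switching it off by a very positive one, are both devices of [11]. Simulating a dense layer by a succession of structured layers is a familiar strategy [1, 7, 13]. Our linear steps are the row operations of Gaussian elimination, and maps of the form "identity plus one ReLU" are the residual blocks studied in [6]. Maxima and minima were used to prove universality of narrow fully connected networks in [3]. Lemma 2 is classical: it combines McShane's formula [8] with the covering argument from Stone's lattice theorem [10]. Everything we use is proved below.

## 3 Shearing Layers

All functions are considered on $\Omega$. We write $u\equiv v$ when $u-v$ is constant.

For the first layer we take the mask $w^{(1)}=(1,0,\dots,0)$, so that

$$\Phi^{(1)}(x)=(x_1,\dots,x_d,0,\dots,0). \tag{3.1}$$

As soon as a layer $\Phi^{(j)}$ has been constructed, we set

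$$B_j=1+\max_i\|\phi_i^{(j)}\|_{C(\Omega)},\qquad b_i^{(j)}=b_{i,i}^{(j)}=-B_j\quad(1\le i\le d_j). \tag{3.2}$$

**Lemma 1.** *Let $1\le k<d_j$ and $a,t\in\mathbb R$. The mask $w^{(j+1)}$ and the off-diagonal entries of $b^{(j)}$ can be chosen so that*

$$\phi_i^{(j+1)}=\begin{cases}\phi_i^{(j)}+B_j, & \text{if } i\le d_j \text{ and } i\ne k+1,\\[2pt] \phi_{k+1}^{(j)}+B_j+a\,\sigma\big(\phi_k^{(j)}-t\big), & \text{if } i=k+1,\\[2pt] 0, & \text{if } i>d_j.\end{cases} \tag{3.3}$$

*Proof.* Take $w^{(j+1)}=(1,a,0,\dots,0)$. Let $b^{(j)}_{k,k+1}=t$, let $b^{(j)}_{i,i+1}=B_j$ for $i\neq k$, and let the other off-diagonal entries be zero. Then (1.2) reads

$$\phi_i^{(j+1)}=\sigma\big(\phi_i^{(j)}+B_j\big)+a\,\sigma\big(\phi_{i-1}^{(j)}-b^{(j)}_{i-1,i}\big),$$

where a term is omitted if the subscript of $\phi^{(j)}$ is outside $\{1,\dots,d_j\}$. By (3.2), the first term equals $\phi_i^{(j)}+B_j$, and the second vanishes unless $i=k+1$. □

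We call a DDCNN of finite depth a **shear network** if it starts with (3.1), uses the biases (3.2), and obtains every further layer from Lemma 1. In such a network, $\mathcal H_j$ is spanned by the functions $\phi_i^{(j)}+B_j$. The last of these is the nonzero constant $B_j$, because $\phi^{(j)}_{d_j}=0$. Hence

$$\mathcal H_j=\operatorname{span}\big\{1,\phi_1^{(j)},\dots,\phi_{d_j}^{(j)}\big\}. \tag{3.4}$$

The choice $t=-B_j$ in Lemma 1 gives

$$\phi_{k+1}^{(j+1)}\equiv\phi_{k+1}^{(j)}+a\,\phi_k^{(j)}.$$

Apart from additive constants and appended zeros, this layer just adds $a$ times component $k$ to component $k+1$. We call it a **linear shear**. It is an invertible row operation, so by (3.4) it leaves the hypothesis space unchanged.

## 4 Deeper Layers for Adjoining a Neuron

We now prove the closure property.

**Theorem 2.** *Given a shear network of depth $J$ and a function $g\in\mathcal H_J$, we can append layers to obtain a shear network of some depth $K>J$ with*

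$$\mathcal H_J=\dots=\mathcal H_{K-1},\qquad \mathcal H_K=\mathcal H_J+\mathbb R\,\sigma(g). \tag{4.1}$$

*Proof.* Write $\Phi^{(J)}=(v_1,\dots,v_n)$, where $n=d_J\ge2$ and $v_n=0$. By (3.4), there are real numbers $c_k$ with

$$g\equiv c_1v_1+\dots+c_{n-1}v_{n-1}.$$

We make two sweeps of linear shears.

*Backward sweep.* For $k=n-1,\dots,1$, in this order, add $c_k-1$ times component $k$ to component $k+1$. Each component is used before it is sheared. So, up to constants, the first $n$ components become

$$v_1,\quad v_2+(c_1-1)v_1,\quad\dots,\quad v_n+(c_{n-1}-1)v_{n-1}.$$

Their sum is $c_1v_1+\dots+c_{n-1}v_{n-1}+v_n\equiv g$.

*Forward sweep.* For $k=1,\dots,n-1$, in this order, add component $k$ to component $k+1$. This collects the sum in component $n$.

We are now at depth $j=J+2n-2$. We have $\mathcal H_J=\dots=\mathcal H_j$, and $\phi_n^{(j)}=g+t$ for some constant $t$. Component $n+1$ was created as a zero at depth $J+1$ and has received only constants, so it is constant. Apply Lemma 1 with $k=n$, $a=1$ and this $t$. Up to constants, the new layer replaces component $n+1$ by $\sigma(g)$ and preserves the others. By (3.4), this proves (4.1) with $K=j+1$. □

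## 5 Approximation Scheme for Universality

### 5.1 Minima of cones

Write $\|x\|_1=|x_1|+\dots+|x_d|$. Let $\mathcal G$ be the countable set of functions

$$g(x)=\min_{1\le i\le N}\big\{r_i+L\|x-y_i\|_1\big\},\qquad N,L\in\mathbb N,\quad r_i\in\mathbb Q,\quad y_i\in\mathbb Q^d. \tag{5.1}$$

**Lemma 2.** *The set $\mathcal G$ is dense in $C(\Omega)$.*

*Proof.* Let $f\in C(\Omega)$ and $\epsilon>0$. Choose $\delta>0$ such that $|f(x)-f(y)|\le\epsilon$ whenever $x,y\in\Omega$ and $\|x-y\|_1\le\delta$. Then choose $L\in\mathbb N$ with $L\delta\ge2\|f\|_{C(\Omega)}$. Considering the cases $\|x-y\|_1\le\delta$ and $\|x-y\|_1>\delta$, we get

$$h_y(x):=f(y)+L\|x-y\|_1\ \ge\ f(x)-\epsilon\qquad\text{for all }x,y\in\Omega.$$

The set $\{x\in\Omega:h_y(x)<f(x)+\epsilon\}$ is open in $\Omega$ and contains $y$. Finitely many of these sets, say those for $y_1,\dots,y_N$, cover $\Omega$. Hence $\|f-\min_i h_{y_i}\|_{C(\Omega)}\le\epsilon$. Replacing the numbers $f(y_i)$ and the points $y_i$ by sufficiently close rational ones changes this minimum uniformly by at most $\epsilon$. □

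### 5.2 Proof of the Main Result

*Proof of Theorem 1.* Enumerate $\mathcal G$ as $g_1,g_2,\dots$. By the identities

$$|u|=\sigma(u)+\sigma(-u),\qquad \min\{u,v\}=u-\sigma(u-v),$$

each $g_m$ is obtained from $1,x_1,\dots,x_d$ by a finite list of steps. Each step either forms a linear combination of functions already obtained or applies $\sigma$ to one of them.

Start with the layer (3.1), for which $\mathcal H_1=\operatorname{span}\{1,x_1,\dots,x_d\}$, and run through the lists for $g_1,g_2,\dots$ in turn. A linear combination needs no new layer, since the hypothesis space is linear. For each application of $\sigma$, append the layers given by Theorem 2.

There are infinitely many such applications, and no parameter is changed once it has been chosen. So the procedure defines infinite sequences $\mathbf w$ and $\mathbf b$. By (4.1), the spaces $\mathcal H_J$ increase with $J$ and their union contains $\mathcal G$. By Lemma 2, the distance from any $f\in C(\Omega)$ to $\mathcal H_J$ therefore decreases to zero, which is (1.4). □
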